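\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Limit laws for the most likely model in PAC-Bayesian learning of stochastic LTI systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

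\begin{abstract}
In this paper we find the limit law of the generalization error of the most likely model of the Gibbs posterior. The data come from a scalar autonomous Gaussian LTI system, and the prior is uniform on all stable models of a given order. If this order exceeds the true one by $2j$ or $2j+1$, $j\ge1$, then the excess error after $N$ samples is $(\ln N)^{\nu}/N$. The exponent $\nu$ stays random: it converges in law to the largest of $j$ independent uniform variables on $[1,2]$. We also find the limit laws of the superfluous poles and of the gain in empirical loss, and we show that the error is infinite with probability of exact order $1/\ln\ln N$.
\end{abstract}

\section{Introduction}
This paper is about the step which turns a PAC-Bayesian posterior on linear time-invariant (LTI) systems into a single model.

Eringis et al.\ \cite{source} proved a PAC-Bayesian inequality for autonomous stochastic LTI systems. Their models are predictors. The \emph{empirical loss} of a predictor is computed from a zero initial state, while its \emph{generalization error} refers to the infinite past. Their inequality bounds the average of this error over a posterior distribution. They propose the most likely model of the Gibbs posterior as one way to select a predictor, and they observe that for a uniform prior this is prediction error minimization \cite{Ljung}.

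The models of \cite{source} have to be stable, but no stability margin is prescribed. A pole can therefore come so close to the unit circle that a finite past and an infinite past give very different predictions. This leads to the following question: \emph{how is the generalization error of the most likely model distributed, if the prior covers all stable models of a given order?} We answer it whenever the order is too large by at least two. Informally, the answer is as follows.
\begin{enumerate}
\item Each pair of superfluous states is spent on a resonance at a random frequency. Its distance from the unit circle is $(\ln N)^{U}/N$, where $U$ is uniform on $[0,1]$.
\item Such a resonance adds $(\ln N)^{2-U}/N$ to the generalization error. Hence there is no deterministic rate of convergence.
\item Each resonance raises the log-likelihood by $\ln N+\ln\ln\ln N$ plus a term with an explicit limit law.
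\item With probability of order $1/\ln\ln N$ a resonance lies on the circle, and the generalization error is infinite.
\end{enumerate}

The available finite-sample theory excludes this situation. The bound of order $1/N$ for prediction error minimization in \cite{SZP} assumes identifiability. The recent PAC-Bayesian bounds of \cite{PAL} cover the most likely model, but they assume a uniform stability margin. The closest asymptotic result is due to Hannan \cite{Hannan}, who found the law of the likelihood ratio for white noise against ARMA$(1,1)$, that is, for one superfluous state. Higher orders were treated in \cite{Veres,DCG}, with the poles kept away from the unit circle. Estimates on the circle were studied for moving average models in \cite{AT,DS}. To our knowledge, none of the four statements above has appeared in the literature.

The proof borrows three ideas. Poles at distance of order $1/N$ from the circle are described by Brownian functionals, as in \cite{CW,DS}. Tails of maxima are computed with a mixture of likelihood ratios, as in \cite{SY}. Lower tails of causal quadratic forms are bounded block by block, as in \cite{Ziemann}.

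The paper is organized in the following way. Section \ref{sect:problem} recalls the learning problem. Section \ref{sect:main} states the main result and derives it from two lemmas. Section \ref{sect:example} gives an example, and Section \ref{sect:concl} lists open problems. The lemmas are proved in the Appendix.

\section{PAC-Bayesian learning over all stable LTI models}
\label{sect:problem}
Below we specialize the setting of \cite{source} to a scalar output.

\subsection{The learning problem}
\begin{Assumption}\label{ass}
The process $\y$ is the stationary output of a minimal system
\[
\x(t+1)=A_0\x(t)+K_0\e(t),\qquad \y(t)=C_0\x(t)+\e(t)
\]
of order $n_0\ge0$. The matrices $A_0$ and $A_0-K_0C_0$ are stable, and the $\e(t)$ are independent standard Gaussian variables.
\end{Assumption}
The unit variance is only a normalization. We write $z$ for the delay and $1$ for any identity operator. The prediction error of a tuple $(\hat A,\hat K,\hat C)$ is obtained by applying to $\y$ the filter
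\[
h(z)=\sum_{t\ge0}h_tz^t=\frac{\det(1-z\hat A)}{\det(1-z(\hat A-\hat K\hat C))}.
\]
We identify the predictor with $h$. The true system gives $h_0=a_0/b_0$; below, $h_0$ always denotes this filter.

\begin{Definition}[Models]
The set $\cF_n$ consists of the filters $a/b$, where $a,b$ are real polynomials of degree at most $n$, with $a(0)=b(0)=1$ and with no zeros in the open unit disc. If $b(z)=\prod_i(1-\beta_iz)$, the $\beta_i$ are called the poles.
\end{Definition}
Thus $\cF_n$ is the closure of the set of models of order $n$ admitted in \cite{source}. Let $T(h)$ be the $N\times N$ lower triangular Toeplitz matrix of $h$, and let $y=(\y(0),\dots,\y(N-1))^T$. The empirical loss and the generalization error are
\[
\hat{\cL}_N(h)=\frac1N\|T(h)y\|^2,\qquad
\cL(h)=\lim_{s\to\infty}\bE\Big(\sum_{t=0}^sh_t\y(-t)\Big)^2=1+\|h/h_0-1\|_{H^2}^2 .
\]
Our empirical loss includes the term $t=0$, which does not depend on the model. The error $\cL(h)$ is infinite exactly when $h$ has an uncancelled pole on the unit circle.

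\subsection{The most likely model}
The Gibbs posterior has a density proportional to $\pi(h)e^{-\lambda\hat{\cL}_N(h)}$. Let the prior $\pi$ be uniform on the compact set of admissible coefficients of $(a,b)$. Then, for every $\lambda>0$, the most likely models are the minimizers of $\hat{\cL}_N$ on $\cF_n$. We denote by $\hat h_N$ any measurable choice of a minimizer.

\section{Limit laws for the most likely model}
\label{sect:main}
\begin{Theorem}\label{thm}
Let Assumption \ref{ass} hold, fix $n\ge n_0+2$, and put $j=\lfloor(n-n_0)/2\rfloor$. The following holds as $N\to\infty$.
\begin{enumerate}
\item[(a)] For $1\le s\le2$,
\[
\bP\Big(\cL(\hat h_N)-\cL(h_0)\le\frac{(\ln N)^s}{N}\Big)\longrightarrow(s-1)^j .
\]
\item[(b)] With probability tending to one, $\hat h_N$ has $j$ pairs of poles $e^{-\gamma_i/N\pm\ii\omega_i}$ which can be labelled so that the points $(\ln\gamma_i/\ln\ln N,\ \omega_i/\pi)$ converge in law to $j$ independent uniform points of $[0,1]^2$.
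\item[(c)] If $E_1,E_2,\dots$ are independent standard exponential variables, then
\[
\frac N2\Big(\min_{\cF_{n-2j}}\hat{\cL}_N-\min_{\cF_n}\hat{\cL}_N\Big)-j\ln\Big(\frac N2\ln\ln N\Big)
\]
converges in law to $-\sum_{i=1}^j\ln(E_1+\dots+E_i)$. It is asymptotically independent of the points in (b) and of the exponent in (a).
\item[(d)] There are $c,C>0$ such that, for large $N$,
\[
\frac c{\ln\ln N}\le\bP(\cL=\infty\text{ at every minimizer})\le\bP(\cL=\infty\text{ at some minimizer})\le\frac C{\ln\ln N}.
\]
\end{enumerate}
\end{Theorem}

For the proof we need some notation. From now on $u=\ln N$ is large, and $c,C$ are positive constants which may change from line to line but do not depend on $N$. Put $\cG_n=\{h/h_0:h\in\cF_n\}$, $\tilde e=T(h_0)y$, and
\[
\ell(g)=\tfrac12\big(\|\tilde e\|^2-\|T(g)\tilde e\|^2\big),\qquad \|f\|_N^2=N\sum_{t\ge0}|f_t|^2e^{-2t/N}.
\]
Since $T$ is multiplicative, minimizing $\hat{\cL}_N$ on $\cF_n$ is the same as maximizing $\ell$ on $\cG_n$.

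A resonance is described by $\theta=(A,B)\in\mathbb C^2$. We always write $\alpha=\re A$, $B=\gamma-\ii\tau$ and $D=A-B$. Derivatives in $\gamma$ are taken with $A$ and $\tau$ fixed. The filter of the resonance is
\[
g_\theta(z)=\frac{(1-e^{-A/N}z)(1-e^{-\bar A/N}z)}{(1-e^{-B/N}z)(1-e^{-\bar B/N}z)} .
\]
It has the following counterpart in continuous time. Let $W$ be a complex Brownian motion on $[0,1]$ with $\bE|W(1)|^2=1$, and let $\xi=\dot W$. For a causal convolution operator $V$ with a bounded kernel, define by an It\^o integral
\[
\Lambda_\xi(1+V)=-2\re\int_0^1\overline{V\xi}\,dW-\int_0^1|V\xi|^2dt .
\]
Let $R_B$ be the convolution with $e^{-Bt}$. The operator $H_\theta=1+DR_B$ has the transfer function $(s+A)/(s+B)$.

Fix a large integer $m$ and put
\[
d=n+n_0,\qquad \Delta=N^{-1/(20d)},\qquad J=u^{4m+10},\qquad w=u^2J .
\]
Cut $[N\Delta,\pi N-N\Delta]$ into \emph{bands} of length $w$, each followed by a \emph{gap} of length $3J$. The last gap absorbs the remainder. For a band or a gap $I$, let
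\[
\Theta_I=\{\theta:\ 0\le\alpha,\gamma\le u^m,\ |\im D|\le u^m,\ \tau\in I\}.
\]
The first lemma splits the learning problem into independent problems, one for each band.

\begin{lemma}[Reduction to bands]\label{lem:red}
If $m$ and then $C_2$ are large enough, one can attach a white noise $\xi_I$ to every band and gap, those of the bands being independent, such that the following holds with probability $1-O(u^{-c})$. Write $\Lambda(\theta)=\Lambda_{\xi_I}(H_\theta)$ on $\Theta_I$, and $\mathcal K=\{g\in\cG_{n-2j}:\|g-1\|_N\le u^{C_2}\}$.
\begin{enumerate}
\item[(i)] Every $g\in\cG_n$ with $\ell(g)\ge ju-1$ is a product $g_*g_{\theta_1}\cdots g_{\theta_j}$, where $g_*\in\mathcal K$, $\theta_i\in\bigcup_I\Theta_I$, and the $\tau_i$ are at least $N\Delta$ apart.
\item[(ii)] For all products of this form whose $\tau_i$ are at least $N\Delta/2$ apart, the difference $\ell(g)-\ell(g_*)-\sum_i\Lambda(\theta_i)$ and its derivatives in the $\gamma_i$ have modulus at most $1/u$.
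\item[(iii)] If $g_*\in\cG_{n-2j}$ and $\ell(g_*)\ge\max_{\cG_{n-2j}}\ell-1$, then $g_*\in\mathcal K$. For such $g_*$, a product as in (i) has infinite $H^2$ norm exactly when $\gamma_i=0\ne D_i$ for some $i$. If $1\le\gamma_i\le|D_i|^2/u$ for all $i$, then $N\|g-1\|_{H^2}^2=(1+o(1))\sum_i|D_i|^2/\gamma_i$.
\end{enumerate}
\end{lemma}

The second lemma solves the problem in one band. Let $M_I$ be the maximum of $\Lambda$ on $\Theta_I$, and let $M_I^0$ be its maximum on $\Theta_I\cap\{\gamma=0\}$.

\begin{lemma}[One band]\label{lem:band}
The following holds uniformly for $u-1\le v\le u+\ln u$.
\begin{enumerate}
\item[(i)] For every band or gap, $\bP(M_I\ge v)\le C|I|e^{-v}\ln u$ and $\bP(M_I^0\ge v)\le C|I|e^{-v}$.
\item[(ii)] For a band, $\bP(M_I>v)\sim we^{-v}\ln u/(2\pi)$. Given $M_I>v$, the value of $\ln\gamma/\ln u$ at a maximizer is asymptotically uniform on $[0,1]$. With conditional probability tending to one, all $\theta$ with $\Lambda(\theta)\ge M_I-1$ give this value up to $o(1)$ and satisfy $|D|=u^{1+o(1)}$.
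\item[(iii)] For a band, $\bP(M_I>v,\ \mathcal B_I)\ge cwe^{-v}$. Here $\mathcal B_I$ is an event on which every function $\tilde\Lambda$ with $|\tilde\Lambda-\Lambda|,|\partial_\gamma(\tilde\Lambda-\Lambda)|\le1/u$ attains its maximum on $\Theta_I$ only where $\gamma=0\ne D$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm}]
Multiplication by $e^{\ii\tau t}$ preserves white noise, so the fields of the bands are identically distributed up to a translation. There are $(1+o(1))\pi N/w$ bands. Let $M_{(1)}\ge M_{(2)}\ge\cdots$ be their maxima, and put $v_N=\ln(\frac N2\ln u)$. By Lemma \ref{lem:band}(ii), the number of bands with $M_I>v_N-x$ is binomial with mean $(1+o(1))e^x$. Hence
\begin{equation}\label{eq:low}
\bP(M_{(j)}\le v_N-x)\le C\exp(-e^x/4),\qquad 0\le x\le v_N-u .
\end{equation}
By \eqref{eq:low} and Lemma \ref{lem:band}(i), outside an event of probability $O(u^{-c})$ we have $M_{(j)}>u$, every gap has $M_I<u-1$, and the bands with $M_I>u$ are at least $N\Delta$ apart. We discard this event and the exceptional event of Lemma \ref{lem:red}. Their probability is $o(1/\ln u)$.

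Multiply a maximizer of $\ell$ on $\cG_{n-2j}$ by the best resonances of the $j$ best bands. Lemma \ref{lem:red}(ii) gives
\[
\max_{\cG_n}\ell\ \ge\ \max_{\cG_{n-2j}}\ell+\sum_{i\le j}M_{(i)}-1/u\ \ge\ ju-1 .
\]
So every maximizer on $\cG_n$ is a product $\hat g_*g_{\hat\theta_1}\cdots g_{\hat\theta_j}$, with the $\hat\theta_i$ in different intervals. Order them by decreasing $\Lambda(\hat\theta_i)$. Then $\Lambda(\hat\theta_i)\le M_{(i)}$, and a second use of Lemma \ref{lem:red}(ii) yields
\begin{equation}\label{eq:near}
\ell(\hat g_*)\ge\max_{\cG_{n-2j}}\ell-2/u,\qquad \Lambda(\hat\theta_i)\ge M_{(i)}-2/u .
\end{equation}

Give each band the mark $(\ln\gamma/\ln u,\ \tau/(\pi N))$ of a maximizer. By independence and Lemma \ref{lem:band}(ii), the marked points $M_I-v_N$ converge to a Poisson process of intensity $e^{-x}dx$ with independent uniform marks in $[0,1]^2$. Its largest points are $-\ln(E_1+\dots+E_i)$, and they are distinct. So, with probability tending to one, $\hat\theta_i$ lies in the $i$th best band and is a near-maximizer there. This proves (b) and the convergence in (c). By Lemma \ref{lem:red}(iii),
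\[
\frac{\ln\big(N(\cL(\hat h_N)-1)\big)}{\ln u}=\max_{i\le j}\Big(2-\frac{\ln\hat\gamma_i}{\ln u}\Big)+o(1)
\]
in probability. This proves (a) and the independence in (c).

For the upper bound in (d), let $M'$ be the $j$th largest maximum among the bands other than $I$. If some minimizer has infinite error, then by \eqref{eq:near} and Lemma \ref{lem:red}(iii) some band satisfies $M_I^0\ge v'-1$, where $v'=\min(v_N,\max(u,M'))$. The variable $M'$ is independent of $M_I^0$ and also obeys \eqref{eq:low}. By Lemma \ref{lem:band}(i), the probability is at most $CN\bE e^{-v'}\le CNe^{-v_N}\le C/\ln u$.

For the lower bound, consider for each band $I$ the event that $\mathcal B_I$ holds, $M_I>v_N+1$, and all other bands have maxima at most $v_N$. These events are disjoint. By Lemma \ref{lem:band}(ii)--(iii) their total probability is at least $cNe^{-v_N}\ge c/\ln u$. On such an event \eqref{eq:near} places $\hat\theta_1$ in $\Theta_I$. Vary $\theta_1$ in $\Theta_I$ and keep the other factors fixed. Lemma \ref{lem:red}(ii) and the definition of $\mathcal B_I$ force $\hat\gamma_1=0\ne\hat D_1$, so the error is infinite.
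\end{proof}

\subsection{Discussion of the limit laws}
\paragraph{Origin of the iterated logarithms}
Informally, a competitive resonance has zeros at distance of order $\ln N/N$ from the circle, and its empirical loss hardly depends on how much closer the poles are. Each dyadic range of distances between $1/N$ and $\ln N/N$ therefore has the same chance of winning. The number of these ranges is of order $\ln\ln N$, and the circle itself counts as one more.

\paragraph{The gain in empirical loss does not reveal the error}
By part (c), the $2j$ extra states lower the empirical loss by about $2j\ln N/N$. By part (a), they raise the generalization error by a larger power of $\ln N$, and this power is asymptotically independent of the gain. None of the limits depends on the true system.

\paragraph{Strictly stable models}
Part (d) is not caused by passing to the closure. The loss $\hat{\cL}_N$ is continuous on $\cF_n$, and $\cL$ is lower semicontinuous. So, with probability at least $c/\ln\ln N$, the generalization error tends to infinity along every sequence of strictly stable models whose empirical loss tends to the infimum. This does not contradict the inequality of \cite{source}, which concerns posterior averages.

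\section{Illustrative Example}
\label{sect:example}
Let $\y$ be white noise and let $n=2$. The logarithm of $N(\cL(\hat h_N)-1)$ to the base $\ln N$ is then asymptotically uniform on $[1,2]$, and
\[
\bP\Big(\max_{\cG_2}\ell\le\ln N+\ln\ln\ln N-\ln2+x\Big)\longrightarrow\exp(-e^{-x}).
\]

Next, for a given $N$, let $\y(t)=\e(t)+N^{-1}\e(t-2)$. This system is minimal of order two, so the order $n=2$ is now correct. The eigenvalues of $A_0$ and $A_0-K_0C_0$ have modulus at most $N^{-1/2}$. The covariance of $y$ differs from the identity by $O(N^{-1/2})$ in Frobenius norm, so its law is within $O(N^{-1/2})$ of white noise in total variation. The set of models with infinite error is the same for both processes. Hence the lower bound in (d) still holds.

Consequently, suppose that a finite error is to be guaranteed with confidence $1-\delta$ for all $N\ge N_0$, uniformly over minimal systems of order two with a fixed stability margin. Then $N_0\ge\exp(\exp(c/\delta))$ for small $\delta$.

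\section{Conclusions and future work}
\label{sect:concl}
We have determined the asymptotic law of the most likely model for scalar Gaussian LTI systems with two or more superfluous states. The results are asymptotic, and the iterated logarithms suggest slow convergence. We have not identified the constant in part (d). Several outputs, non-Gaussian noise and estimated initial states remain open.

\appendices
\section{Proofs}
\subsection{Tools}
For an operator, $\|V\|$ is the Hilbert--Schmidt norm. For $\re z\ge-1/2$ we have $\|R_z\|^2\asymp(1+\re z)^{-1}$ and $\|R_z\|_{\rm op}\le C(1+\re z)^{-1}$. Causal convolutions commute. We use the following standard facts.

\emph{Change of measure.} By Girsanov's theorem $\bE e^{\Lambda_\xi(H)}=1$, and $H\xi$ is white under $e^{\Lambda_\xi(H)}d\bP$. Moreover, $\Lambda_\xi(H'H)=\Lambda_\xi(H)+\Lambda_{H\xi}(H')$. If $H=1+V$ and $\mu_l$ are the eigenvalues of $H^*H-1$, then
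\begin{equation}\label{eq:diag}
\Lambda(H)=-\|V\|^2-\sum_l\mu_l(E_l-1)=\sum_l\big(\ln(1+\mu_l)-\mu_lE_l\big)
\end{equation}
with independent standard exponential $E_l$. The definition of $\Lambda$ gives
\begin{equation}\label{eq:lip}
\|\Lambda(1+V)-\Lambda(1+V')\|_{L^2}\le C\|V-V'\|(1+\|V\|+\|V'\|)
\end{equation}
and
\begin{multline}\label{eq:add}
\Lambda((1+V_1)(1+V_2))-\Lambda(1+V_1)-\Lambda(1+V_2)\\
=\Lambda(1+V_1V_2)-2\re\langle V_1\xi,V_2\xi\rangle-2\re\langle(V_1+V_2)\xi,V_1V_2\xi\rangle .
\end{multline}
The $L^2$ norm of \eqref{eq:add} is at most $C(1+\|V_1\|+\|V_2\|)^2(\|V_1V_2\|+\|V_1^*V_2\|+|\tr V_1^*V_2|)$. If $\tilde e$ is white, the same facts hold for $\ell(g)$ with $H=T(g)$, because $\det T(g)=1$. In that case \eqref{eq:diag} and the inner products in \eqref{eq:add} get a factor $1/2$, and the $E_l$ become $\chi_1^2$ variables.

\emph{Tails and nets.} A Gaussian polynomial $Y$ of degree at most two satisfies $\|Y\|_{L^p}\le p\|Y\|_{L^2}$ for $p\ge2$, and so $\bP(|Y|>x\|Y\|_{L^2})\le Ce^{-cx}$ \cite{Janson}. Our continuous-time fields are smooth families of such polynomials. Their domains, and the $L^2$ norms of their derivatives of each fixed order, are polynomial in a large parameter, say $u$. By Sobolev's inequality their Lipschitz constants are at most $u^C$ outside an event of probability $e^{-u^2}$. We call a probability $1-O(e^{-u^c})$ \emph{overwhelming}. A union bound over a polynomial net shows that an estimate which holds at each point with overwhelming probability also holds uniformly, up to any fixed negative power of $u$.

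\emph{Log-concavity.} A centred Hermitian form in complex white noise is a sum $\sum\mu_l(E_l-1)$, so its law is log-concave. A log-concave density with mean $0$ and variance $\sigma^2$ is at most $C\sigma^{-1}e^{-c|x|/\sigma}$, and it is at least $c/\sigma$ for $|x|\le c\sigma$, with absolute constants \cite{LV}.

\begin{lemma}\label{lem:block}
Let $V$ have the kernel $\kappa$, let $q\ge1$ be an integer, and put $\mathcal E=\int_0^{1/q}(1-qt)|\kappa(t)|^2dt$.
\begin{enumerate}
\item[(i)] If $\mathcal E\ge c_0q$, then $\bE e^{\Lambda(1+V)/2}\le e^{-cq}$, where $c$ depends only on $c_0>0$. Likewise, if $\tilde e$ is white and the leading $L\times L$ block of $T(g)-1$ has norm at least $1$, then $\bE e^{\ell(g)/2}\le e^{-c\lfloor N/L\rfloor}$.
\item[(ii)] For $0<x<1$, $\bP(\|V\xi\|^2<(1-x)\mathcal E)\le e^{-qx^2/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut time into $q$ equal blocks. Given the past, $V\xi$ on a block is a known function plus a copy of $V\xi$ on the first block, where $V$ has squared norm $\mathcal E/q$.

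(i) The conditional expectation for one block is the Hellinger affinity of two Gaussian measures. A shift of one mean can only decrease it. By \eqref{eq:diag} it is therefore at most $\prod_l\sqrt{1+\mu_l}/(1+\mu_l/2)$, where $\sum_l(\mu_l-\ln(1+\mu_l))\ge c_0$. Either some $|\mu_l|\ge1/2$, or $\sum\mu_l^2\ge c_0$. In both cases the product is at most $e^{-c}$. The discrete case is the same.

(ii) A shift also decreases $\bE e^{-\lambda\|\cdot\|^2}$ for a centred Gaussian vector. The energy of the first block has mean $\mu=\mathcal E/q$ and second moment at most $2\mu^2$. Hence $\bE e^{-\lambda\|V\xi\|^2}\le e^{q(\lambda^2\mu^2-\lambda\mu)}$. Apply Markov's inequality with $\lambda\mu=x/2$.
\end{proof}

\begin{lemma}\label{lem:double}
Let $(\kappa_t)_{t\ge1}$ solve a linear recursion of order $d$ with characteristic roots in the closed unit disc. Then $S(t)=\sum_{l\le t}|\kappa_l|^2$ satisfies $S(2t)\le C_dS(t)$ for $t\ge d$. The same holds for $S(t)=\int_0^t|\kappa|^2$ and all $t>0$, if $\kappa$ solves a linear differential equation of order $d$ with characteristic roots in the closed left half-plane.
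\end{lemma}
\begin{proof}
If the roots are $\beta_i$ and $\mathsf Z$ is the forward shift, then $\prod_i(\mathsf Z^L-\beta_i^L)$ annihilates $\kappa$ and has bounded coefficients. So $S((l+1)L)\le C_dS(lL)$ for $l\ge d$. Iterate this with $L=\lfloor t/d\rfloor$. In continuous time take $L=t/d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:red}}
We have $\tilde e(t)=\e(t)+C_0(A_0-K_0C_0)^t\x(0)$. So the covariance of $\tilde e$ is the identity plus a positive semidefinite matrix of bounded rank and norm. The density of its law with respect to white noise is thus bounded in $L^p$ for some $p>1$. By H\"older's inequality, an event of probability $\epsilon$ for white $\tilde e$ has probability at most $C\epsilon^c$. We may therefore take $\tilde e$ white, except where the $\xi_I$ are defined.

\emph{Step 1: a priori bounds.} If $\|\tilde e\|^2\le2N$, then $\ell(g)$ is $N^C$-Lipschitz in the coefficients of $(a,b)$. So is $g$ in the norm $\|\cdot\|_N$. We can thus work on a net of $N^C$ points. Let $L=\lfloor N/u^2\rfloor$ and $S(L)=\sum_{t=1}^Lg_t^2$. If $LS(L)\ge1$, Lemma \ref{lem:block}(i) with blocks of length $2L$ gives $\bP(\ell(g)\ge-3)\le Ce^{-cu^2}$. So, with probability $1-O(1/N)$, every $g\in\cG_n$ with $\ell(g)\ge-1$ has $LS(L)\le2$. By Lemma \ref{lem:double} it then satisfies
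\begin{equation}\label{eq:ap1}
\|g-1\|_N\le u^{C_1}.
\end{equation}
Apply \eqref{eq:lip} and the tail bound to all pairs of net points. With the same probability, all $g,g'$ which satisfy \eqref{eq:ap1} obey
\begin{equation}\label{eq:ap2}
|\ell(g)-\ell(g')|\le u^C\|g-g'\|_N+1 .
\end{equation}

\emph{Step 2: counting.} If $g=ab_0/(ba_0)$ satisfies a bound of the form \eqref{eq:ap1}, the coefficients of $ab_0-ba_0$ are $o(1)$. By minimality, the characteristic polynomials of $A_0$ and $A_0-K_0C_0$ are coprime. By compactness, $n_0$ of the poles of $a/b$ are therefore close to the eigenvalues of $A_0-K_0C_0$. So at most $n-n_0\le2j+1$ of the $d$ poles $\beta_i$ of $g$ lie outside a fixed disc of radius less than one. We call them \emph{outer} poles.

Put $\tilde\beta_i=e^{-1/N}\beta_i$. The function $(g(e^{-1/N}z)-1)/z$ is a combination of the orthonormal Takenaka--Malmquist functions \cite{NG}
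\[
\frac{(1-|\tilde\beta_i|^2)^{1/2}}{1-\tilde\beta_iz}\prod_{l<i}\frac{z-\overline{\tilde\beta_l}}{1-\tilde\beta_lz},\qquad i\le d,
\]
with a coefficient vector of norm $N^{-1/2}\|g-1\|_N$. If each $\tilde\beta_i$ moves by at most $\epsilon(1-|\tilde\beta_i|)$, these functions move by $O(\epsilon)$ in $H^2$. To cover the set \eqref{eq:ap1} by balls on which the right side of \eqref{eq:ap2} is at most $2$, we therefore need the following numbers of choices:
\begin{itemize}
\item $u^C$ for the coefficients, the inner poles and the real poles;
\item $u^CN$ for each conjugate pair $e^{-\gamma/N\pm\ii\omega}$ of outer poles;
\item only $u^{C-m}N$ for a pair with $\gamma\ge u^{m-1}$;
\item only $u^CN\Delta$ for a pair whose $\omega$ is within $\Delta$ of $0$, of $\pi$, or of the angle of another pair.
\end{itemize}
Here $C$ does not depend on $m$. At each centre, $\bP(\ell\ge ju-3)\le e^3N^{-j}$. For large $m$ we conclude that, with probability $1-O(1/u)$, every $g$ with $\ell(g)\ge ju-1$ has $j$ pairs of outer poles, none of the last two kinds. Its other poles are inner or real.

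The same expansion gives a pointwise bound. Let $f=zp(z)/\prod_{i\le d'}(1-\beta_iz)$, with $\deg p<d'\le d$ and $|\beta_i|\le1$. If $|z|\le2$ and all $|1-\beta_iz|\ge c\Delta$, then
\begin{equation}\label{eq:point}
|f(z)|\le C\Delta^{-d}N^{-1/2}\|f\|_N=CN^{-9/20}\|f\|_N .
\end{equation}

\emph{Step 3: proof of (i).} Let $\beta=e^{-B/N}$ belong to one of the $j$ pairs. Write $g-1=f_1+f_2$, where $f_1=\frac{\tilde D}{N}\frac{\beta z}{1-\beta z}$ and $\beta$ is not a pole of $f_2$. We have $\|f_1\|_N^2\asymp|\tilde D|^2/(1+\gamma)$. By \eqref{eq:point},
\[
|\langle f_1,f_2\rangle_N|=|\tilde D|\,|f_2(\bar\beta e^{-2/N})|=o(1)\|f_1\|_N\|f_2\|_N .
\]
So both norms are at most $2u^{C_1}$, and $|\tilde D|\le u^{m-1}$ for large $m$. Near $1/\beta$ we have $f_2=o(1)$. By Rouch\'e's theorem, $(1-\beta z)g$ has a zero with $|1-\beta z|\le3|\tilde D|/N$. This is a zero $e^{A/N}$ of $a$, so $\alpha\ge0$ and $|A-B|\le4|\tilde D|$.

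Doing this for each pair gives $\theta_1,\dots,\theta_j$, and $g_*=g/\prod g_{\theta_i}\in\cG_{n-2j}$. On $|z|=e^{-1/N}$ we have $|g_\theta^{\pm1}|\le u^C$, and also $\|g_\theta^{\pm1}-1\|_N\le u^C$. Hence $g_*\in\mathcal K$ if $C_2$ is large.

\emph{Step 4: proof of (ii).} By partial fractions $T(g_\theta)-1=V_++\overline{V_+}$, where $V_+$ has the entries $N^{-1}\tilde De^{-B(t-s)/N}$ for $s<t$, and now
\[
\tilde D=N(1-e^{-D/N})\,\frac{e^{-B/N}-e^{-\bar A/N}}{e^{-B/N}-e^{-\bar B/N}}=D+O(N^{-1/2}),\qquad \partial_\gamma\tilde D=-1+O(N^{-1/2}).
\]
Let $1+f$ be the product of $g_*$ and any of the other resonances, and put $\omega=\tau/N$. Then $\|f\|_N\le u^C$. By Step 2, $g_*$ has at most one outer pole, which is real. So all poles of $f$ are at distance at least $c\Delta$ from $e^{\ii\omega}$.

Apply Cauchy's formula to $f(z)/(1-e^{\ii\omega}z)$ on $|z|=e^{-1/N}$. Use \eqref{eq:point} near $e^{-\ii\omega}$ and the Cauchy--Schwarz inequality elsewhere. This gives $|\sum_{t\le l}f_te^{-\ii\omega t}|\le N^{-2/5}$ for all $l\le N$. By summation by parts, all entries of $V_+T(f)$ and $V_+^*T(f)$ are $O(u^CN^{-7/5})$. The same holds with $\partial_\gamma V_+$ in place of $V_+$. By \eqref{eq:add}, the difference $\ell(g)-\ell(g_*)-\sum\ell(g_{\theta_i})$ and its $\gamma_i$-derivatives are $O(N^{-1/3})$ in $L^2$.

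It remains to compare $\ell(g_\theta)$ with $\Lambda(\theta)$. Let $\mathcal J_I=\{l:\dist(2\pi l,I)\le J\}$. Write $V_+$ in the basis $N^{-1/2}e^{2\pi\ii lt/N}$, and $DR_B$ in the basis $e^{2\pi\ii lt}$. In both matrices, the row and the column of index $l$ have norm at most $Cu^m/|2\pi l-\tau|$. In the discrete case this distance is taken modulo $2\pi N$. Truncation to $\mathcal J_I\times\mathcal J_I$ thus changes each matrix by $O(u^mJ^{-1/2})$. The remaining entries of $V_+$ are Riemann sums for those of $DR_B$, with error $O(u^CN^{-1/2})$. These bounds also hold for the $\gamma$-derivatives, whose kernels only contain an additional factor linear in time.

The truncations of $V_+$ and $\overline{V_+}$ act on orthogonal subspaces. Hence, up to $O(u^{2m}J^{-1/2})=O(u^{-5})$ in $L^2$, $\ell(g_\theta)$ and $\Lambda_\xi(H_\theta)$ are the same quadratic polynomial, evaluated at the Fourier coefficients in $\mathcal J_I$ of $\tilde e$ and of $\xi$ respectively. The same is true of their $\gamma$-derivatives.

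We now return to the true law. Define the coefficients of $\xi_I$ in $\mathcal J_I$ to be those of $(\e(t))_{0\le t<N}$, and complete them by fresh Gaussian variables. The sets $\mathcal J_I\subset(0,N/2)$ of the bands are disjoint, so their noises are independent. The coefficients of $\tilde e$ and $\e$ differ by $O(N^{-1/2}\|\x(0)\|)$, and only $u^C$ of them enter each polynomial. So at each point the errors in (ii) exceed $u^{-2}$ with probability at most $Ce^{-cu^3}$. A net of $N^C$ points proves (ii).

\emph{Step 5: proof of (iii).} A near-maximizer $g_*$ has $\ell(g_*)\ge-1$, so it lies in $\mathcal K$ by \eqref{eq:ap1}. By Step 2, the part of $\cG_{n-2j}$ which satisfies \eqref{eq:ap1} has a net of only $u^C$ points. Repeat Step 1 with this net and with $\ln u$ in place of $u$. With probability $1-O(1/u)$ we get $\|g_*-1\|_N\le(\ln u)^C$. We also get \eqref{eq:ap2} for filters obeying this bound, with the factor $(\ln u)^C$ and a larger additive constant.

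Next we exclude a pole of modulus above $e^{-1/N}$. Such a pole is real, and it can occur only if $n-2j=n_0+1$. The filters in question are covered by $(\ln u)^C$ balls as in Step 2. So with probability $1-O(u^{-c})$ they all have $\ell\le\frac1{50}\ln u$. To see that this is not competitive, consider for $1\le i\le\sqrt u$ the filters
\[
g^{(i)}=1+\Big(\frac{\ln u}{4N}\Big)^{1/2}\frac{(1-\beta_i^2)^{1/2}z}{1-\beta_iz}\in\cG_{n_0+1},\qquad\beta_i=1-u^{-4i}.
\]
The matrices $V_i=T(g^{(i)})-1$ satisfy $\|V_i\|_{\rm op}\le N^{-1/3}$, $\|V_i\|^2=\frac14\ln u+o(1)$, and $\tr V_i^TV_l=O(1/u)$ for $i\ne l$. Expanding the Gaussian determinants to second order gives
\[
\ln\bE e^{\ell(g^{(i)})+\ell(g^{(l)})}=\tr V_i^TV_l+O(N^{-1/4}),\qquad
\ln\bE e^{\ell(g^{(i)})/2}=-\tfrac18\|V_i\|^2+O(N^{-1/4}).
\]
So the average of the $e^{\ell(g^{(i)})}$ has mean $1$ and variance $O(u^{-1/4})$. With probability $1-O(u^{-1/64})$ it exceeds $1/2$, while the average of the $e^{\ell(g^{(i)})/2}$ is below $u^{-1/64}$. Then $\max_i\ell(g^{(i)})\ge\frac1{40}\ln u$.

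Hence all poles of $g_*$ have modulus at most $e^{-1/N}$. Lemma \ref{lem:double}, applied to the coefficients of $g_*$ multiplied by $e^{t/N}$, gives $N\|g_*-1\|_{H^2}^2\le C\|g_*-1\|_N^2=o(u)$.

Finally, consider the arcs of the unit circle within $\Delta/4$ of the angles $\pm\tau_i/N$. Outside its own two arcs, $g_{\theta_i}=1+o(N^{-1/2})$. On them, $g_*=1+o(1)$ by \eqref{eq:point}. So no pole of $g_{\theta_i}$ is cancelled by another factor. If $1\le\gamma_i\le|D_i|^2/u$, summing the geometric series gives $N\|g_{\theta_i}-1\|_{H^2}^2\sim|D_i|^2/\gamma_i\ge u$. Integrating $|g-1|^2$ over the arcs and over their complement proves (iii). \hfill$\square$

\subsection{Upper bounds in one band}
Put $\bP_\theta=e^{\Lambda(\theta)}\bP$, $F=\Lambda(\theta)$ and $\zeta=H_\theta\xi$. Under $\bP_\theta$ the noise $\zeta$ is white, and
\begin{equation}\label{eq:tilt}
F=-\Lambda_\zeta(1-DR_A),\qquad \Lambda(\theta')-F=\Lambda_\zeta(H_{\theta'}H_\theta^{-1}).
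\end{equation}
For fixed $B$ we replace $A$ by the coordinates $(k,\phi)$, $|\phi|\le\pi$, defined by
\[
k=\frac{|D|^2}{2(1+\alpha)},\qquad D=k+\varrho e^{\ii\phi},\qquad\varrho^2=k^2+2k(1+\gamma).
\]
Direct computation gives
\begin{equation}\label{eq:jac}
1+\alpha=\varrho(1+\cos\phi)+\frac{(1+\gamma)^2}{k+1+\gamma+\varrho},\qquad\frac{d^2A}{1+\alpha}=dk\,d\phi .
\end{equation}
For a band $I$ and a small fixed $\delta>0$, let
\[
\cR_\delta=\{\theta\in\Theta_I:\ \delta u\le k\le u/\delta,\ |\phi|\le\pi-\delta,\ u^\delta\le\gamma\le u^{1-\delta},\ \dist(\tau,\partial I)\ge\delta w\}.
\]
Define $\cR_\delta^0$ in the same way, but with $\gamma=0$. On both sets $\alpha\asymp|D|\asymp u$.

\begin{lemma}\label{lem:upper}
Lemma \ref{lem:band}(i) holds. Moreover, for a band,
\[
\bP\Big(\sup_{\Theta_I\setminus\cR_\delta}\Lambda>v\Big)\le(C\delta+o(1))\,we^{-v}\ln u ,
\]
where $C$ does not depend on $\delta$.
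\end{lemma}
\begin{proof}
\emph{Moments of $F$.} Put $\sigma=1+\sqrt k+k/\sqrt{1+\alpha}$ and $p=\sigma^{-1}e^{-c|k-v|/\sigma}$. By \eqref{eq:tilt}, $\bE_\theta F=|D|^2\|R_A\|^2=k+O(\sigma)$. For $s<t$ the Hermitian kernel of $F$ is
\[
-De^{-A(t-s)}(1-\bar D\varphi(t)),\qquad\varphi(t)=\int_0^{1-t}e^{-2\alpha r}dr .
\]
Since $\re(\bar D\varphi)\le\alpha\varphi\le1/2$, we have $|1-\bar D\varphi|\asymp1+|D|\varphi$. So the standard deviation of $F$ is of exact order $\sqrt k+k/\sqrt{1+\alpha}$.

Let $Q$ be a centred Hermitian form in $\zeta$ whose $L^2$ norm is below a small absolute constant. Then $\bE_\theta e^Q\le2$, and tilting by $e^Q$ gives a complex Gaussian noise with a covariance $\Sigma$ such that $\|\Sigma-1\|\le1/2$. This moves the mean of $F$ by $O(\sigma)$, keeps the order of its variance, and keeps its law log-concave. Hence
\begin{equation}\label{eq:anti}
\bE_\theta[e^Qe^{-|F-v|}]\le Cp .
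\end{equation}
For $k\le1$ only the exponential tail of $F$ is needed here.

\emph{One cell.} Let $\epsilon$ be a small constant. If $\gamma\ge u^{1+\delta}$ and $|D|\le\gamma/2$, the cell of $\theta$ is
\[
|D'-D|\le\epsilon\sqrt\gamma,\qquad|B'-B|\le\epsilon\gamma/\sqrt{1+k},
\]
and we call it \emph{wide}. Otherwise the cell is
\[
|A'-A|\le\epsilon\sqrt{1+\alpha},\qquad|B'-B|\le\epsilon\sqrt{1+\gamma}.
\]
We have $H_\theta^{-1}dH_\theta=R_A\,dA-R_B\,dB=R_A\,dD-DR_AR_B\,dB$. So on the doubled cell $H_{\theta'}H_\theta^{-1}-1$ is holomorphic and has norm at most $C\epsilon$. In coordinates which make the cell the unit bidisc, its Taylor coefficients satisfy $\|V_\mu\|\le C\epsilon2^{-|\mu|}$ for $\mu\in\mathbb N^2$. Dropping the negative term of $\Lambda_\zeta$ gives
\[
0\le Y:=\sup_{\rm cell}\Lambda-F\le2\sum_\mu\Big|\int\overline{V_\mu\zeta}\,d\zeta\Big| .
\]
Use Jensen's inequality with the weights $2^{-|\mu|}/4$, and then $e^{|x|}\le\sum_{l=0}^3e^{\sqrt2\re(\ii^lx)}$. This bounds $e^{2Y}$ by four times a convex combination of variables $e^Q$ as in \eqref{eq:anti}. Therefore
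\[
\bP\Big(\sup_{\rm cell}\Lambda\ge v\Big)=\bE_\theta[e^{-F};F+Y\ge v]\le e^{-v}\bE_\theta[e^{2Y}e^{-|F-v|}]\le Ce^{-v}p .
\]

\emph{Summation.} Within a cell, $1+\alpha$, $1+\gamma$ and $1+k$ change by bounded factors, and $k$ changes by $O(\sigma)$; here one uses $\gamma\le\alpha+|D|$. Cover the set under study by cells of each kind whose copies, shrunk by a fixed factor, are disjoint. After decreasing $c$ in $p$, the sum of $p$ over the centres is at most $C$ times the integral of $p$, divided by the cell volume, over the part of these cells where $\alpha,\gamma\ge0$.

For wide cells $\sigma\asymp1+\sqrt k$. They contribute at most
\[
C|I|\int_{u^{1+\delta}/2}^\infty\frac{d\gamma}{\gamma^2}\iint(1+k)p\,dk\,d\phi\le C|I|u^{-\delta}.
\]
For the other cells the measure is $dk\,d\phi\,d\tau\,d\gamma/(1+\gamma)$. Fix $\gamma$ and $\phi$. By \eqref{eq:jac}, $\sigma$ changes by a bounded factor on $v/2\le k\le2v$, so $\int_{v/2}^{2v}p\,dk\le C$. Also by \eqref{eq:jac},
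\[
p\le C\sigma^{1/2}|k-v|^{-3/2}\le C(1+k)^{1/4}(1+\cos\phi)^{-1/4}|k-v|^{-3/2}.
\]
So $\iint p\,dk\,d\phi$ is $O(u^{-1/4})$ over $k\le v/2$, and it is $O(K^{-1/4})$ over $k\ge K\ge2v$. Cells which are not wide and have $\gamma\ge u^{1+\delta}$ satisfy $k\ge c\gamma$, so they contribute $o(|I|)$.

The remaining cells contribute at most $C|I|\int_0^{2u^{1+\delta}}d\gamma/(1+\gamma)\le C|I|\ln u$. Cells centred on $\gamma=0$ contribute at most $C|I|$. This proves Lemma \ref{lem:band}(i). Finally, cells centred outside $\cR_\delta$ avoid $\cR_{2\delta}$. Violating the condition on $\phi$, $\gamma$ or $\tau$ costs a factor $O(\delta)$ in the integral, and violating the condition on $k$ costs a factor $O(u^{-1/4})$.
\end{proof}

\subsection{The field near a competitive resonance}
In this subsection the constants may depend on $\delta$. Let $\theta\in\cR_\delta\cup\cR_\delta^0$ and $\eta=\delta/100$. Write
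\[
A'=A+x_1\sqrt{2(1+\alpha)},\qquad B'=B+x_2\sqrt{2(1+\gamma)},\qquad\cN=\{\theta'\in\Theta_I:|x_1|,|x_2|\le u^\eta\}.
\]
Put $S_z=\sqrt{2(1+\re z)}\int\overline{R_z\zeta}\,d\zeta$ and $X_B(B')=\Lambda_\zeta(1-(B'-B)R_{B'})$.

\begin{lemma}\label{lem:local}
Uniformly in $\theta$, the following holds with overwhelming $\bP_\theta$-probability. We have $|S_A|,|S_B|\le u^{\eta/2}$, and $\Lambda-F\le-u^c$ on $\Theta_I\setminus\cN$. On $\cN$,
\begin{equation}\label{eq:local}
\Lambda(\theta')-F=|S_A|^2-|x_1+S_A|^2+X_B(B')+O(u^{-c}),
\end{equation}
and the $\gamma'$-derivative of the error is also $O(u^{-c})$. If $\theta\in\cR_\delta$, then $X_B(B')=|S_B|^2-|x_2-S_B|^2+O(u^{-c})$ on $\cN$.
\end{lemma}
\begin{proof}
We may take $\tau=0$. By the net argument it suffices to treat a single $\theta'$. The kernel $\kappa$ of $H_{\theta'}H_\theta^{-1}-1$ has the Laplace transform
\[
\hat\kappa(s)=\frac{r(s)}{(s+A)(s+B')},\qquad r(s)=(A'-A)(s+B)-(B'-B)(s+A).
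\]
Take $q=\lceil u^{\eta'}\rceil$ in Lemma \ref{lem:block}. If $\mathcal E\ge q$, then $\Lambda(\theta')-F\le-cq$ with overwhelming probability. We show that $\mathcal E<q$ implies $\theta'\in\cN$, provided $\eta'$ is small.

In that case Lemma \ref{lem:double} gives $\int_0^\infty|\kappa|^2e^{-2t}dt\le q^C\le L^2$, where $L=u^{\eta/4}$. So $|\hat\kappa(s)|\le L/\sqrt s$ for $s\ge2$. Put $s_0=L^3+\gamma$. Since $r$ is affine,
\[
|D||B'-B|=|r(-\gamma)|\le5\max(|r(s_0)|,|r(2s_0)|)\le CLs_0^{-1/2}u\,(s_0+|B'-B|).
\]
As $|D|\asymp u$ and $L=o(\sqrt{s_0})$, we get $|B'-B|\le CL^{5/2}\sqrt{1+\gamma}$. The bound on $\hat\kappa(u)$ then gives $|A'-A|\le CL^{5/2}\sqrt u$. Hence $\theta'\in\cN$.

On $\cN$ apply \eqref{eq:add} with $V_1=(A'-A)R_A$ and $V_2=-(B'-B)R_{B'}$. We have
\[
\|V_1\|,\|V_2\|\le Cu^\eta,\qquad\|V_1\|_{\rm op}\le Cu^{\eta-1/2},\qquad|\tr V_1^*V_2|\le\frac{|A'-A||B'-B|}{\alpha}\le Cu^{2\eta-\delta/2}.
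\]
The operator $\partial_{\gamma'}V_2$ has a kernel bounded by $Cu^\eta$, so it obeys the same final bounds as $V_2$. Thus \eqref{eq:add} and its derivative are $O(u^{-c})$ in $L^2$. Also $2(1+\alpha)\|R_A\zeta\|^2=1+O(u^{-1/2})$ in $L^2$. This proves \eqref{eq:local}.

If $\gamma\ge u^\delta$, replacing $R_{B'}$ by $R_B$ changes $V_2$ by $O(u^{2\eta-\delta/2})$, and $2(1+\gamma)\|R_B\zeta\|^2=1+O(u^{-\delta/2})$ in $L^2$. This proves the expansion of $X_B$. Finally, $S_A$ and $S_B$ are bounded in $L^2$.
\end{proof}

For $\gamma=0$ the field $X_B(B+\cdot)$ has the law of $X(B)=\Lambda_\xi(1-BR_B)$, $\re B\ge0$, which does not depend on $N$. The next lemma shows that this field can have its maximum on the boundary.

\begin{lemma}\label{lem:bdry}
For some $\epsilon>0$ the following event has positive probability: $X\le1/\epsilon$ and $\partial_\gamma X\le-1/2$ for $|B|\le1$, and $X(B)\le-\epsilon|B|$ for $|B|\ge1$.
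\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:block}(i) with $q=\lceil|B|\rceil$, on a net in each dyadic annulus. For large $R$ this gives
\begin{equation}\label{eq:far}
\bP\big(X(B)>-c|B|\text{ for some }|B|\ge R\big)\le Ce^{-cR}.
\end{equation}
Put $\mathcal A=\int\bar W\,dW$, so that $2\re\mathcal A=|W(1)|^2-1$. Let $P=R_BW$ and $x=R_B\xi=W-BP=P'$. Integration by parts yields
\begin{equation}\label{eq:ibp}
X(B)=\gamma(|W(1)|^2-1)+2\im B\im\mathcal A-2\re\big(\bar B^2\overline{P(1)}W(1)\big)+|B|^2\|W\|^2-\|Bx-\bar BW\|^2 .
\end{equation}
For a large $\Gamma$, let $\tilde\bP$ have the density
\[
e^{\Lambda_\xi(1+\Gamma R_0)}=\exp\big(\Gamma(1-|W(1)|^2)-\Gamma^2\|W\|^2\big)\le e^\Gamma .
\]
For a suitable constant $C_3$ and $R=C_3\Gamma$, the event in \eqref{eq:far} has $\tilde\bP$-probability at most $e^{-\Gamma}$.

Under $\tilde\bP$ we have $W=R_\Gamma\zeta$ with a white noise $\zeta$. The kernel of $R_BR_\Gamma$ is bounded by $1/\Gamma$. So, with probability overwhelming in $\Gamma$ and uniformly for $|B|\le R$,
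\[
|W(1)|\le\Gamma^{-0.4},\qquad|P(1)|\le\Gamma^{-0.9},\qquad\|W\|^2=(1+o(1))/(2\Gamma).
\]
The process $Bx-\bar BW$ is the convolution of $\zeta$ with $\kappa=B\kappa_1-\bar Be^{-\Gamma t}$, where $\hat\kappa_1(s)=s/((s+B)(s+\Gamma))$ and $|\kappa_1|\le1+C_3$. Take $q=\lceil\sqrt\Gamma\rceil$. Drop $|B\kappa_1|^2$ from $|\kappa|^2$ and use $\hat\kappa_1(\Gamma)=1/(2(\Gamma+B))$. This gives
\[
\mathcal E\ge\frac{|B|^2}{2\Gamma}-\re\frac{B^2}{\Gamma+B}-O(|B|^2\Gamma^{-3/2}).
\]
By Lemma \ref{lem:block}(ii), with overwhelming probability $\|Bx-\bar BW\|^2$ obeys the same bound up to $o(|B|^2/\Gamma)$, uniformly for $1\le|B|\le R$.

Under $\tilde\bP$ the variable $\im\mathcal A=\im\int\bar W\,d\zeta$ is a centred Hermitian form of variance at most one. By log-concavity, $\tilde\bP(|\im\mathcal A|\le\Gamma^{-2})\ge c\Gamma^{-2}$. This exceeds the sum of all exceptional probabilities above. On the intersection of the good events, \eqref{eq:ibp} gives for $1\le|B|\le R$
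\[
X(B)\le-\gamma+\re\frac{B^2}{\Gamma+B}+o\Big(\gamma+\frac{|B|^2}\Gamma\Big)
=-\Big(\frac{\Gamma^2}{|\Gamma+B|^2}-o(1)\Big)\Big(\gamma+\frac{|B|^2}\Gamma\Big)\le-\frac{c|B|}{\Gamma}.
\]
For $|B|\le1$ it gives $X\le1$ and $\partial_\gamma X=-1+O(|W(1)|^2+\|W\|^2)\le-1/2$. Fix a large $\Gamma$, and note that $\tilde\bP$ and $\bP$ are equivalent.
\end{proof}

\subsection{Proof of Lemma \ref{lem:band}(ii)--(iii)}
Write $M=M_I$ and $\psi(x)=e^{-x}1_{x>0}$. For a finite nonzero measure $\Pi$ put $Z=\int e^{\Lambda}d\Pi$. Every event $E\subset\{M>v\}$ satisfies
\begin{equation}\label{eq:mix}
\bP(E)=\int\bE_\theta[1_E/Z]\,\Pi(d\theta)=e^{-v}\int\bE_\theta\Big[1_E\,\psi(M-v)\frac{e^M}Z\Big]\Pi(d\theta).
\end{equation}

\emph{Integration over $k$.} Fix $B$ and $\phi$, and realize all the laws $\bP_\theta$, $\delta u\le k\le u/\delta$, with a single white noise $\zeta$. Put $f(k)=F+|S_A|^2$. On this range $\partial_kA=O(1)$, $\|DR_A\|_{\rm op}=O(1)$ and $\|\partial_k(DR_A)\|=O(u^{-1/2})$. So $F$ and $\partial_kF$ have standard deviations $O(u^{1/2})$ and $O(u^{-1/2})$. The mean
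\[
\bE_\theta F=2k(1+\alpha)\Big(\frac1{2\alpha}-\frac{1-e^{-2\alpha}}{4\alpha^2}\Big)
\]
equals $k+O(1)$, and its derivative is $1+O(1/u)$. Also $\|\partial_kS_A\|_{L^2}=O(1/u)$. Hence, with overwhelming probability, $f(k)=k+O(u^{2/3})$ and $f'(k)=1+O(u^{-1/3})$ on the whole range. On this event, if $|\mu|\le u^\eta$ does not depend on $k$, a change of variables gives
\begin{equation}\label{eq:cross}
\int_{\delta u}^{u/\delta}\psi\big(f(k)+\mu-v+O(u^{-c})\big)\,dk=1+o(1).
\end{equation}

\emph{Proof of (ii).} On $\cR_\delta$ take
\[
d\Pi=\frac{d^2A\,d^2B}{4\pi^2(1+\alpha)(1+\gamma)}=dk\,\frac{d\phi}{2\pi}\,\frac{d\gamma\,d\tau}{2\pi(1+\gamma)} .
\]
In the local coordinates this is $(1+o(1))\pi^{-2}d^2x_1d^2x_2$. On the event of Lemma \ref{lem:local} we therefore have
\[
M=f(k)+|S_B|^2+O(u^{-c}),\qquad Z\le(1+o(1))e^M ,
\]
and $Z=(1+o(1))e^M$ if $\cN\subset\cR_\delta$.

For $\delta\le s_1<s_2\le1-\delta$, let $E$ be the event that $M>v$ and that all points with $\Lambda\ge M-1$ satisfy $u^{s_1}/2\le\gamma\le2u^{s_2}$ and $u/\ln u\le|D|\le u\ln u$. Keep in \eqref{eq:mix} only the $\theta$ with $u^{s_1}\le\gamma\le u^{s_2}$. On the event of Lemma \ref{lem:local} all near-maximizers lie in $\cN$, so $E$ reduces to $M>v$. By \eqref{eq:cross},
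\begin{equation}\label{eq:lower}
\bP(E)\ge(1-3\delta-o(1))(s_2-s_1)\,\frac{we^{-v}\ln u}{2\pi}.
\end{equation}

For the converse, let $E$ be the event that $M>v$, that some maximizer lies in $\cR_{2\delta}$, and that $\Lambda$ is $u^C$-Lipschitz. The last condition fails with probability at most $e^{-u^2}$. On $E$ the ratio $e^M/Z$ is at most a power of $u$. So the exceptional events of Lemma \ref{lem:local} and \eqref{eq:cross} contribute $o(e^{-v})$ to \eqref{eq:mix}. Outside them, $E$ implies $\cN\subset\cR_\delta$. By \eqref{eq:cross}, $\bP(E)\le(1+o(1))we^{-v}\ln u/(2\pi)$. Together with Lemma \ref{lem:upper}, this gives
\[
\bP(M>v)\le(1+C\delta+o(1))\,\frac{we^{-v}\ln u}{2\pi}.
\]
Now apply \eqref{eq:lower} to short, mutually separated intervals $[s_1,s_2]$ which nearly fill $[0,1]$, and let $\delta\to0$. The corresponding events are disjoint, and their lower bounds add up to the upper bound. This proves (ii).

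\emph{Proof of (iii).} Fix $\delta$, and take $d\Pi=dk\,d\phi\,d\tau$ on $\cR_\delta^0$. Let $E_0$ be the event of Lemma \ref{lem:bdry} for the field $X_B(B+\cdot)$. Its $\bP_\theta$-probability is a positive constant, and in the realization above it does not depend on $k$.

Suppose that $E_0$ and the event of Lemma \ref{lem:local} both hold. By \eqref{eq:local},
\[
M=f(k)+\max X_B+O(u^{-c}),\qquad0\le\max X_B\le1/\epsilon,\qquad Z\le Ce^M .
\]
Let $\tilde\Lambda$ be as in the definition of $\mathcal B_I$. Its maximizers lie in $\cN$, where $D'\ne0$. They satisfy $|B'-B|<1$, since otherwise replacing $B'$ by $B$ would gain at least $\epsilon-o(1)$. In that half-disc $\partial_{\gamma'}\tilde\Lambda<0$, so $\gamma'=0$. Hence $\mathcal B_I$ holds. Now \eqref{eq:mix} and \eqref{eq:cross} give $\bP(M>v,\ \mathcal B_I)\ge cwe^{-v}$. \hfill$\square$

\end{document}
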